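\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cvd}{\hfill$\square$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}

\title{The mesh needed to resolve a differential game with thermostatic switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the zero-sum differential game of Bagagiolo, Maggistro and Zoppello, in which the dynamics are decoupled, the cost is decoupled in the controls, and each player carries a delayed relay. We assume uniform controllability on the thresholds and relays of width at least $\eps$. We study the semi-Lagrangian scheme sketched by those authors, with its interpolation formula corrected, for time step $h$ and mesh size at most $k$. Its worst error, over all meshes and all games with given bounds on the data, is governed by
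\[
\Theta=\frac{h}{\eps^2}+\frac{k}{h^{1/2}\eps^{5/4}}.
\]
The error is at most a H\"older modulus of $\Theta$, and at most $C\Theta$ if the discount is large. For small $\eps$ and players of dimension at least four, we construct examples with error at least $c\min\{1,\Theta\}$. Hence, in those dimensions and with $k$ proportional to $h$, the worst error tends to zero as $\eps\to0$ if and only if $h=o(\eps^{5/2})$.
\end{abstract}

\section{Introduction}

We consider two players, with states $X\in\R^n$ and $Y\in\R^m$, who move according to
\begin{equation}\label{eq:dyn}
X'(t)=f(X(t),W(t),\alpha(t)),\qquad Y'(t)=g(Y(t),Z(t),\beta(t)).
\end{equation}
Here $\alpha,\beta$ are measurable controls. The modes $W,Z\in\{-1,1\}$ are the outputs of two delayed relays, whose inputs are the first coordinates of $X$ and $Y$. Player $X$ minimizes, and player $Y$ maximizes,
\[
J(x,y,w,z,\alpha,\beta)=\int_0^{+\infty}e^{-\lambda t}\ell(X,Y,W,Z,\alpha,\beta)\,dt.
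\]
With $\gamma$ and $\xi$ ranging over non-anticipating strategies \cite{EK}, the lower and upper values are
\[
\underline V=\inf_\gamma\sup_\beta J(\cdot,\gamma[\beta],\beta),\qquad
\overline V=\sup_\xi\inf_\alpha J(\cdot,\alpha,\xi[\alpha]).
\]

This game was introduced by Bagagiolo-Maggistro-Zoppello \cite{BMZ}, who studied the continuity of the values and their Isaacs system. In their Section 7 they sketch a space-time discretization, conjecture that a three-fold version of it is a contraction, and leave its convergence open.

The goal of this paper is to prove that convergence and to find how good it can be. Suppose that both relays have width at least $\eps$. One might expect a mesh much finer than $\eps$ to suffice, but it does not. Let $\mathcal E(\eps,h,k)$ be the supremum of the nodal error with time step $h$, over all meshes of size at most $k$ and all games satisfying the Main Assumptions of Section \ref{sec:game}. These are the hypotheses of \cite{BMZ}, with controllability made uniform. For $h$ below a fixed multiple of $\eps$ we prove
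\begin{equation}\label{eq:main}
c\min\{1,\Theta\}\le\mathcal E(\eps,h,k)\le C\omega(\Theta),\qquad
\Theta=\frac{h}{\eps^2}+\frac{k}{h^{1/2}\eps^{5/4}}.
\end{equation}
The H\"older modulus $\omega$ does not depend on $\eps$, and it is comparable to $\min\{1,\Theta\}$ when $\lambda$ is large. The lower bound requires $\eps$ small, $n,m\ge4$, and a normalization of the bounds on the data. Its first term already occurs for $n=m=1$.

The first step is to show that the scheme has a unique solution. This needs one correction to the formula in \cite{BMZ}, see Remark \ref{rem:formula}.

The second step is a non-anticipating rule by which a player imitates a given trajectory, when both are disturbed by interpolation errors. Correcting these errors at every switch would give $\eps^{3/2}$ in place of $\eps^{5/4}$. Our player instead postpones a few of the moves that bring him towards the threshold. He uses them when it is time to switch, and keeps what is left for his next visit to that mode.

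The third step turns the discrete solution into strategies for the true game, which gives the upper bound.

The last step is the construction of two examples. In both, $X$ wants the two modes to agree. If he needs a time $\delta\le\eps^2$ more than $Y$ to cross his relay, his delays add up over about $1/\eps$ crossings, and he pays about $\delta/\eps^2$. In the first example $\delta$ comes from rounding to the time grid. In the second, $X$ must first make crossings of duration $\sqrt\eps$ on a fixed timetable. Interpolation errors then force him either to leave the timetable or to correct his course, and both choices slow him down later.

{\it Motivations and literature.}

Relays of small width are used to regularize discontinuous dynamics, for instance at the junctions of a network in Bagagiolo-Maggistro \cite{BM}. To compute with such a model one needs the dependence of the error on the width.

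Error estimates for monotone schemes go back to Crandall-Lions \cite{CL}. For semi-Lagrangian schemes for games see Soravia \cite{Sor} and Falcone \cite{Fal}, and for convergence under state constraints see Cristiani-Falcone \cite{CF}. The closest numerical works are Ferretti-Sassi-Zidani \cite{FSZ}, with error estimates for hybrid problems with one controller, and Cacace-Ferretti-Festa \cite{CFF}, on stochastic games with controlled switching. We know of no earlier convergence result for the scheme of \cite{BMZ}, and of no earlier bounds that are sharp in the width of a relay.

Several of our tools are known. Inserting inward controls is due to Soner \cite{Son}; non-anticipating versions are in Bettiol-Cardaliaguet-Quincampoix \cite{BCQ} and Bagagiolo-Maggistro-Zoppello \cite{BMZexit}. Playing along an auxiliary game is the method of guides of Krasovskii-Subbotin \cite{KS}. Interpolation weights are read as probabilities as in Kushner-Dupuis \cite{KD}. Rounding by Carath\'eodory's theorem follows ideas of Grinberg-Sevast'yanov \cite{GS} and Sandberg \cite{San}. The proofs below do not use the Isaacs system.

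{\it Plan of the paper.}

Section \ref{sec:game} states the assumptions and Section \ref{sec:scheme} treats the scheme. Section \ref{sec:track} contains the imitation rule. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:end} lists what remains open.

\section{The thermostatic differential game}\label{sec:game}

The relays have thresholds $\rho_{-1}<\rho_1$ and $\eta_{-1}<\eta_1$. For $w\in\{-1,1\}$ put
\[
d_w(x)=w(x_1-\rho_{-w}),\qquad \pi_w(v)=-wv_1.
\]
Thus $d_w$ is the signed distance from the threshold at which mode $w$ ends, and $d_w(x+v)=d_w(x)-\pi_w(v)$. We call $\pi_w(v)$ the {\it advance} of $v$. Every definition given for $X$ is also used for $Y$.

As in \cite{BMZ}, a trajectory is built by solving \eqref{eq:dyn} with the mode frozen at $w$, up to the exit time from the closed half-space $\{d_w\ge0\}$, and restarting there with mode $-w$. The mode is left-continuous. The states with modes $(w,z)$ form the sector $\{d_w(x)\ge0,\ d_z(y)\ge0\}$.

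\medskip
{\it Main Assumptions}
\begin{itemize}
\item The control sets $A,B$ are compact. The dynamics $f,g$ are continuous, bounded by $M$, and $L$-Lipschitz in the state, with $L>0$.
\item $\ell=\ell_1(x,y,w,z,a)+\ell_2(x,y,w,z,b)$, where $\ell_1,\ell_2$ are continuous, take values in $[0,M]$, and are $L$-Lipschitz in $(x,y)$. The discount is $\lambda>0$.
\item There is $\nu>0$ such that, whenever $d_w(x)=0$, some control gives $\pi_w(f(x,w,\cdot))\ge\nu$ and another gives $\pi_w(f(x,w,\cdot))\le-\nu$. The same holds for $g$.
\item $\rho_1-\rho_{-1}\ge\eps$ and $\eta_1-\eta_{-1}\ge\eps$, where $0<\eps\le1$.
\end{itemize}

Positive constants $c,C$, with or without indices, depend only on $n,m,L,M,\nu,\lambda$. We denote by $a^{out}$ and $a^{in}$ the two controls of the third assumption, taken at the orthogonal projection of $x$ on $\{d_w=0\}$. Within distance $\nu/(2L)$ of that projection, the two inequalities hold with $\nu/2$. We set
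\[
\Lambda=\frac{7LM}{\nu},\qquad \omega(t)=\lambda\int_0^{+\infty}e^{-\lambda s}\min\{1,te^{\Lambda s}\}\,ds.
\]
The function $\omega$ is concave and non-decreasing. On $]0,1]$ it is comparable to $t$ if $\lambda>\Lambda$, to $t\log(e/t)$ if $\lambda=\Lambda$, and to $t^{\lambda/\Lambda}$ if $\lambda<\Lambda$.

\section{The discrete scheme}\label{sec:scheme}

Throughout, $q=1-\lambda h$ and
\begin{equation}\label{eq:step}
0<h\le\eps\min\Big\{\frac1{4M},\frac{\nu}{4LM},\frac1{4\lambda}\Big\}.
\end{equation}
Fix a locally finite set of nodes in $\R^n$, and a node $x$ with $d_w(x)\ge0$. A control $a$ is {\it admissible} if the foot $x+hf(x,w,a)$ lies in $\{d_w\ge0\}$. The pair $(x,w)$ is {\it critical} if some control is not admissible; these are the switching nodes of \cite{BMZ}. In that case $d_w(x)\le Mh$, the control $a^{in}$ is admissible, and $(x,-w)$ is not critical.

A {\it mesh of size at most $k$} consists of the nodes and, for each admissible $(x,w,a)$, of convex weights $\mu^X(x')$ whose barycenter is the foot. The weights are supported on nodes of $\{d_w\ge0\}$ within distance $k$ of the foot. The same data are given for $Y$. This includes linear interpolation on triangulations fitted to the thresholds, either of the whole space or of invariant cubes as in \cite{BMZ}.

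For a bounded function $u$ on the nodes of the four sectors, let
\begin{equation}\label{eq:I}
Iu(x,y,w,z)=\max_b\min_a\Big\{h\ell(x,y,w,z,a,b)+q\sum_{x',y'}\mu^X(x')\mu^Y(y')u(x',y',w,z)\Big\},
\end{equation}
over admissible controls. We take the weights continuous in the controls, so that the extrema are attained. The scheme is $U=SU$, where
\[
Su(x,y,w,z)=\begin{cases}
Iu&\text{if no player is critical},\\
\min\{u(x,y,-w,z),Iu\}&\text{if only $X$ is critical},\\
\max\{u(x,y,w,-z),Iu\}&\text{if only $Y$ is critical},\\
\operatorname{median}\{u(x,y,w,-z),Iu,u(x,y,-w,z)\}&\text{if both are critical}.
\end{cases}
\]

\begin{Remark}\label{rem:formula}
In \cite{BMZ} the interpolations in $x$ and in $y$ are added, so the weights have total mass $2$. For $\ell\equiv1$ that formula has the fixed point $-h/(1-2\lambda h)$, whereas the value is $1/\lambda$. We have replaced the sum by the product in \eqref{eq:I}. The rest of $S$ is unchanged.
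\end{Remark}

\begin{Proposition}\label{prop:scheme}
Under the Main Assumptions and \eqref{eq:step}, $S^3$ is a contraction of ratio $q$ in the sup norm. The unique bounded fixed point $U$ of $S$ satisfies $0\le U\le2M/\lambda$, and:

i) a switch of $Y$ at a critical node does not increase $U$, and a switch of $X$ at a critical node does not decrease it;

ii) if $U<IU$, then $X$ is critical and his switch leaves $U$ unchanged; if $U>IU$, the same holds for $Y$.
\end{Proposition}

{\it Proof.} The map $I$ is $q$-Lipschitz and $S$ is $1$-Lipschitz. A switch lowers the number of critical players by one. By induction, $|S^ju-S^jv|\le q\|u-v\|_\infty$ at all states with fewer than $j$ critical players. This proves the contraction property. The bounds $0$ and $2M/\lambda$ are preserved by $S$.

If at most one player is critical, i) and ii) follow from the definition. If both are, the second and third lines of the definition give
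\[
U(x,y,w,-z)\le U(x,y,-w,-z)\le U(x,y,-w,z).
\]
So $U$ is the projection of $IU$ on the interval $[U(x,y,w,-z),U(x,y,-w,z)]$, and i) and ii) follow again.\cvd

\section{On non-anticipating imitation}\label{sec:track}

Fix $R\ge Mh$ and numbers $e_j\ge0$, and put $E_j=\sum_{l<j}e_l$. A {\it chain} is a sequence $(X_j,W_j,a_j)_{j\ge0}$, with an initial mode $W_{-1}$, which has the following two properties. First,
\begin{equation}\label{eq:C1}
d_{W_j}(X_j)\ge0,\qquad |d_{W_{j-1}}(X_j)|\le Mh\quad\text{if }W_j\ne W_{j-1}.
\end{equation}
Second, there are vectors $N^w_j$, with $|N^w_j|\le R$ and $N^w_{j+1}=N^w_j$ for $w\ne W_j$, such that
\begin{equation}\label{eq:C2}
\big|X_{j+1}-X_j-hf(X_j,W_j,a_j)-(N^{W_j}_{j+1}-N^{W_j}_j)\big|\le e_j.
\end{equation}
Thus, up to the errors $e_j$, the disturbances have bounded sums in each mode separately. Every chain satisfies
\begin{equation}\label{eq:move}
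|X_j-X_i|\le Mh(j-i)+4R+E_j\qquad(i\le j).
\end{equation}
Hence, while $6R+E_j\le\eps/2$, its switches are at least a time $\eps/(2M)$ apart.

A {\it follower} is a player who produces a chain step by step, and whose states are either critical or not. At a non-critical state he may play any control without switching. At a critical state $d_w(X_j)\le Mh$; there he may play $a^{in}$ without switching, or he may switch, using at most one step. He need not control his disturbances.

Let a {\it leader} chain $(\bar X_i,\bar W_i,\bar a_i)$ be given, with the same initial mode and with vectors $\bar N^w_i$. Put $\sigma_i=\pi_{\bar W_i}(f(\bar X_i,\bar W_i,\bar a_i))$, and call step $i$ {\it fast} if $\sigma_i\ge\sqrt\eps$.

The follower keeps a pointer $i$, initially $0$. For each mode $w$ he also keeps a store of leader steps, initially empty. Let $D^w$ be the sum of $h\sigma_l$ over the steps $l$ in that store. He first plays $a^{in}$ for
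\[
j_0=\lceil18R/(h\sqrt\eps)\rceil+1
\]
steps. Then, with $w$ his current mode, he repeats the following rule.

\medskip
If $\bar W_i=w$:
\begin{itemize}
\item[1)] if step $i$ is fast and $D^w<8R$, he stores it and increases $i$, using no time;
\item[2)] otherwise, if he is not critical, he plays $\bar a_i$ and increases $i$;
\item[3)] otherwise he plays $a^{in}$.
\end{itemize}

If $\bar W_i\ne w$:
\begin{itemize}
\item[4)] if he is critical, he switches;
\item[5)] otherwise, if the store of mode $w$ is not empty, he removes a step from it and plays its control;
\item[6)] otherwise he plays $a^{out}$.
\end{itemize}

Let $p_j$ be the time spent, before step $j$, on steps other than 2) and 5). Since $D^w\le9R$, the two stores together hold at most $j_0-1$ steps. So for $j\ge j_0$ the pointer satisfies
\begin{equation}\label{eq:pointer}
j-p_j/h\le i\le j-1.
\end{equation}
In particular, the follower's step $j$ uses only leader steps of index less than $j$.

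\begin{Proposition}\label{prop:track}
Under the Main Assumptions and \eqref{eq:step}, let
\[
r\ge|X_0-\bar X_0|+\frac R{\sqrt\eps}+\frac h\eps,\qquad
r_j=re^{\Lambda jh}+\sum_{i<j}e^{\Lambda(j-i)h}e_i.
\]
Let $(Y_l,Z_l,b_l)$ be any chain of the other player, with the same $R$ and $e_j$. There is $c_0>0$ such that, whenever $r_j\le c_0\eps$,
\[
\Big|h\sum_{l<j}\big[\ell(X_l,Y_l,W_l,Z_l,a_l,b_l)-\ell(\bar X_l,Y_l,\bar W_l,Z_l,\bar a_l,b_l)\big]\Big|\le C\frac{r_j}\eps.
\]
\end{Proposition}

{\it Proof.} If the follower's step $l$ is of type 2) or 5), let $\iota(l)<l$ be the leader step that he plays. Then $W_l=\bar W_{\iota(l)}$ and $a_l=\bar a_{\iota(l)}$. We write $\sum'$ for sums over such steps, and set
\[
H_j=h\sideset{}{'}\sum_{l<j}|X_l-\bar X_{\iota(l)}|,\qquad
\Delta_j=|X_j-\bar X_j|+Mp_j+4R+E_j.
\]
At time $l$, exactly $p_l/h$ leader steps of index less than $l$ are still unplayed. Counting waiting times in two ways, and then using \eqref{eq:move}, we get
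\begin{equation}\label{eq:wait}
\sideset{}{'}\sum_{l<j}h(l-\iota(l))\le\sum_{l<j}p_l,\qquad H_j\le h\sum_{l<j}\Delta_l.
\end{equation}

We prove by induction that $\Delta_j\le Cr_j$, with $C$ independent of $c_0$. For small $c_0$ we may therefore assume that $R$, $E_j$ and all $\Delta_l$ with $l<j$ are below any fixed small multiple of $\eps$. By \eqref{eq:move} and \eqref{eq:pointer}, the pointer at time $l$ satisfies $|X_l-\bar X_i|\le\Delta_l$. In case 6) the leader switches at index $i$, so $d_w(\bar X_i)\le Mh$. Hence steps 3) and 6) take place near the threshold, where $a^{in}$ and $a^{out}$ have normal speed at least $\nu/2$.

{\it First step: the time spent in 3) and 6).} At follower time $l$ and pointer $i$, define for the current mode
\[
u^w=d_w(\bar X_i)-d_w(X_l)+D^w-\pi_w(N^w_l-\bar N^w_i).
\]
For the other mode use the same formula without the first two terms; that quantity stays constant between switches. By \eqref{eq:C1} and \eqref{eq:C2}, up to errors of total size $2E_j$, the changes are as follows:
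\begin{itemize}
\item operation 1) leaves $u^w$ unchanged;
\item steps 2) and 5) change it by at most $Lh|X_l-\bar X_{\iota(l)}|$;
\item step 3) decreases it, and step 6) increases it, by an amount in $[\nu h/2,Mh]$;
\item an initial step or a switch changes $u^1$ and $u^{-1}$ by at most $3Mh$.
\end{itemize}
Before a step 3) we have $d_w(\bar X_i)\ge0$ and $d_w(X_l)\le R$, so $u^w\ge D^w-3R$. Before a step 6) we have $D^w=0$, so $u^w\le3R$. Therefore
\[
\Psi=|u^1-4R|+|u^{-1}-4R|
\]
decreases by at least $\nu h/2$ at each step 6), and at each step 3) with $D^w\ge8R$.

Call a run of constant mode of the leader {\it exceptional} if a step 3) with $D^w<8R$ occurs while the pointer is in it. Suppose that this run began with a switch at index $i_0$. All its fast steps read so far have been stored, so their total advance is less than $8R$. Thus
\[
\eps-2Mh-\Delta_l\le d_w(\bar X_{i_0})-d_w(\bar X_i)\le8R+\sqrt\eps\,h(i-i_0)+2R+E_j,
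\]
which gives $h(i-i_0)\ge\sqrt\eps/2$. So there are at most $1+2jh/\sqrt\eps$ exceptional runs.

While the pointer is in an exceptional run and the follower is in its mode $w$, replace $|u^w-4R|$ by $|u^w+4R|$ in $\Psi$. Then every step 3) decreases $\Psi$ by at least $\nu h/2$. Making and undoing the replacement costs at most $16R$ per run.

Initially $\Psi\le Cr$. Moreover $j_0h\le Cr$, and there are at most $1+2Mjh/\eps$ switches. Since $\Psi\ge0$, we obtain
\begin{equation}\label{eq:push}
p_j\le C\big(r(1+jh)+E_j\big)+\frac{2L}\nu H_j.
\end{equation}

{\it Second step: the distance.} Sum \eqref{eq:C2} for both chains and pair $l$ with $\iota(l)$. This gives
\[
|X_j-\bar X_j|\le|X_0-\bar X_0|+LH_j+2Mp_j+8R+2E_j.
\]
Since $L(1+6M/\nu)\le\Lambda$, it follows from \eqref{eq:wait} and \eqref{eq:push} that
\[
\Delta_j\le C\big(r(1+jh)+E_j\big)+\Lambda h\sum_{l<j}\Delta_l.
\]
The discrete Gronwall lemma gives $\Delta_j\le Cr_j$, which closes the induction.

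{\it Third step: the cost.} We have $r_l\le e^{-\Lambda(j-l)h}r_j$ for $l\le j$, and each chain has at most $C/\eps$ switches per unit time. Hence $h\sum_{l<j}r_l\le Cr_j$, and the sum of $r_l$ over the switching indices $l\le j$ of a chain is at most $Cr_j/\eps$.

For $\ell_1$, pair $l$ with $\iota(l)$. The unpaired terms contribute at most $2Mp_j$. The differences $X_l-\bar X_{\iota(l)}$ and $Y_l-Y_{\iota(l)}$ contribute at most $Cr_j$, by \eqref{eq:move} and \eqref{eq:wait}. If $Z_l\ne Z_{\iota(l)}$, then $Z$ switches at some index $l'\in\,]\iota(l),l]$. Each $l'$ affects at most $p_{l'}/h$ pairs, so these pairs contribute at most $Cr_j/\eps$.

For $\ell_2$, compare terms with the same index. The positions contribute at most $Cr_j$. The follower's mode is always $\bar W_i$ or $\bar W_{i-1}$. So $W_l\ne\bar W_l$ implies that the leader switches at an index in $[l-p_l/h,l]$. In a unit time interval ending at index $j'\le j$, this happens for a total time at most $C(h+p_{j'})/\eps$. Summing over such intervals gives $Cr_j/\eps$.\cvd

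\section{The error estimate}\label{sec:upper}

\begin{Theorem}\label{thm:upper}
Assume the Main Assumptions and \eqref{eq:step}, and take a mesh of size at most $k$. Let $P$ be a pair of nodes and $p$ any point in the same sector $(w,z)$. Then, for $V=\underline V$ and for $V=\overline V$,
\[
|U(P,w,z)-V(p,w,z)|\le C\omega\Big(\frac{|P-p|}\eps+\frac h{\eps^2}+\frac k{h^{1/2}\eps^{5/4}}\Big).
\]
\end{Theorem}

{\it Proof.} Put
\[
R=2(n+m+1)Mh+\frac{\eps^{1/4}k}{\sqrt h},\qquad r=|P-p|+\frac R{\sqrt\eps}+\frac h\eps.
\]
By concavity it suffices to obtain the error $C\omega(r/\eps)$. Given a control $\beta$, we build four chains by a joint recursion in time. Two of them start from $p$ and describe the true game. The other two start from $P$ and move on the mesh.

{\it First step: rounding $\beta$.} Let $\bar Y_j=Y(jh)$ and $\bar Z_j=Z(jh)$ along the true trajectory, and let
\[
F_j(b)=\big(g(\bar Y_j,\bar Z_j,b),\ \ell_2(X(jh),\bar Y_j,W(jh),\bar Z_j,b)\big)\in\R^{m+1}.
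\]
Start with any positive measure $\mathfrak m_0$ on $B$ of mass $(m+1)h$. Given $\mathfrak m_j$, add the occupation measure of $\beta$ on $[jh,(j+1)h]$. By Carath\'eodory's theorem, the sum can be replaced by a positive measure with at most $m+2$ atoms, the same mass $(m+2)h$, and the same integral of $F_j$. Some atom $\bar b_j$ has mass at least $h$. Remove mass $h$ from it and call the result $\mathfrak m_{j+1}$.

With $\vartheta_j=\int F_j\,d\mathfrak m_j$, we have along the true trajectory
\begin{equation}\label{eq:round}
\Big|\int_{jh}^{(j+1)h}(g,\ell_2)\,dt-hF_j(\bar b_j)-(\vartheta_{j+1}-\vartheta_j)\Big|\le e'_j.
\end{equation}
Here $e'_j=Ch$ if one of the true relays switches in $[jh,(j+1)h[$, and $e'_j=Ch^2$ otherwise. In particular
\begin{equation}\label{eq:eprime}
\sum_{i<j}e^{\Lambda(j-i)h}e'_i\le C\frac h\eps e^{\Lambda jh}.
\end{equation}
During a run of mode $z$ that starts at index $j'$, let $N^z_j$ be the first $m$ components of $\vartheta_j-\vartheta_{j'}$. Outside such runs let $N^z_j=0$. Enlarging $C$, we see that $(\bar Y_j,\bar Z_j,\bar b_j)$ is a chain with errors $e'_j$.

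{\it Second step: the play on the mesh.} On the mesh, $Y$ follows the chain just built, by the rule of Section \ref{sec:track}. After the possible switch of $Y$, player $X$ switches if and only if $U<IU$. By Proposition \ref{prop:scheme} these switches do not increase $U$, and afterwards $U\ge IU$. Then $X$ takes a control that minimizes the bracket in \eqref{eq:I} against the control of $Y$. Let $\ell^{(j)}$ be the running cost of this step.

It remains to select the next nodes. For either player, let $\zeta$ be the next node minus the foot. Under the weights, $\zeta$ has mean zero and $|\zeta|\le k$. Start with all vectors $N$ equal to zero. Replace the vector $N$ of the current mode by the projection $N^+$ of $N+\zeta$ on the ball of radius $R$. Then
\[
|N^+|^2+2R|N+\zeta-N^+|\le|N+\zeta|^2.
\]
Let $e''_j$ be the sum of $|N+\zeta-N^+|$ over the two players. Let $\Phi_j$ be the sum of $|N|^2$ over both players and both modes. Both mesh plays are chains with errors $e''_j$, and the mean of $\Phi_{j+1}+2Re''_j$ is at most $\Phi_j+2k^2$.

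Let $G_j\ge0$ be a non-increasing, eventually zero sequence, fixed below independently of $\beta$. Select a next pair of nodes of positive weight at which
\[
q^{j+1}U+\frac{G_j}{2R}\big(\Phi_{j+1}+2Re''_j\big)
\]
does not exceed its mean. Since $\Phi_0=0$, we have $\sum_jG_j(\Phi_j-\Phi_{j+1})\le0$. Summing over $j$ gives
\begin{equation}\label{eq:select}
h\sum_jq^j\ell^{(j)}+\sum_jG_je''_j\le U(P,w,z)+\frac{k^2}R\sum_jG_j.
\end{equation}

{\it Third step: the true control.} The true player $X$ uses controls that are constant on each step. Call his state critical if some constant control makes him switch during the next step. By \eqref{eq:step} he is a follower, with $N=0$ and errors $e'_j$. Let him follow the mesh chain of $X$.

Making all selections by fixed rules, this defines a control $\gamma[\beta]$. By \eqref{eq:pointer} the recursion is well defined, and $\gamma[\beta]$ on $[0,(j+1)h]$ depends only on $\beta$ on $[0,jh]$.

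{\it Fourth step: comparison of the costs.} Take $e_j=e'_j+e''_j$, and let
\[
Q_j=\int_0^{jh}\ell\,dt-h\sum_{l<j}\ell^{(l)}.
\]
Use \eqref{eq:round}, and apply Proposition \ref{prop:track} once to each player. This gives $|Q_j|\le Cr_j/\eps$ before the first index $j_*$ with $r_{j_*}>c_0\eps$. From then on $|Q_j|\le C(1+(j-j_*)h)$, because $\ell$ is bounded. Replacing $e^{-\lambda t}$ by $q^{\lfloor t/h\rfloor}$ costs at most $Ch$. So summation by parts yields
\[
J(p,w,z,\gamma[\beta],\beta)\le h\sum_jq^j\ell^{(j)}+C_1h\sum_jq^j\min\{1,r_j/\eps\}.
\]
Let $K$ be the first index with $re^{\Lambda Kh}\ge\eps$, and choose
\[
G_i=\frac{C_1h}\eps\sum_{i<j<K}q^je^{\Lambda(j-i)h}.
\]
Bound the minimum by $r_j/\eps$ for $j<K$, and by $1$ for $j\ge K$. By \eqref{eq:eprime},
\[
C_1h\sum_jq^j\min\{1,r_j/\eps\}\le C\omega(r/\eps)+\sum_iG_ie''_i.
\]
Moreover $rh\sum_iG_i\le C\omega(r/\eps)$ and $k^2/(Rh)\le R/\sqrt\eps\le r$. Hence \eqref{eq:select} gives
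\[
J(p,w,z,\gamma[\beta],\beta)\le U(P,w,z)+C\omega(r/\eps)\qquad\text{for every }\beta.
\]

This bounds $\underline V$ from above. For any non-anticipating $\xi$, the delay of $\gamma$ allows us to solve $\alpha=\gamma[\beta]$, $\beta=\xi[\alpha]$ one step at a time. So the same bound holds for $\overline V$.

For the opposite inequality, exchange the players and change the sign of the cost. On the mesh, $Y$ now switches when $U>IU$ and plays a maximizer in \eqref{eq:I}, which is good against every admissible $a$. The rest of the argument is symmetric.\cvd

\begin{Remark}
Let $h\to0$ with $k=h^2$, on Cartesian meshes fitted to the thresholds and having a given point as a node. Under the Main Assumptions we get $\underline V=\overline V=:V$ and, in each sector, $|V(p)-V(p')|\le C\omega(|p-p'|/\eps)$. So $V$ is H\"older continuous, with an exponent independent of the widths.
\end{Remark}

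\section{The examples and the lower bound}\label{sec:lower}

In this section $\ell_2=0$, and $\ell_1$ equals $1$ if $w\ne z$ and $0$ otherwise.

Given a rule of play for $Y$ on the mesh, we define a random play. At each node, $Y$ switches if his rule says so; otherwise $X$ switches if $U<IU$. This is repeated until neither switches, and each player switches at most once. Then $Y$ chooses an admissible control and $X$ takes a minimizing reply in \eqref{eq:I}. The next nodes are drawn according to the weights. By Proposition \ref{prop:scheme}, at the initial state
\begin{equation}\label{eq:random}
U\ge\mathbb E\sum_jhq^j\mathbf 1_{\{W_j\ne Z_j\}}.
\end{equation}

Let $T\le1/2$ be a positive multiple of $h$. Suppose that $Y$ is critical at time $t_0$ and can rest at critical nodes. Suppose also that after each switch he can become critical again within time $T$. The {\it race rule} tells him, from $t_0$ on, to switch as soon as the modes agree and a time $T$ has passed since his last switch under this rule.

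\begin{Proposition}\label{prop:race}
Let $Y$ use the race rule. If after $t_0$ the switches of $X$ are at least $T+\delta$ apart, with $0<\delta\le T^2$, then the modes disagree for a total time at least $\delta/(4T^2)$ in $[t_0,t_0+3]$.
\end{Proposition}

{\it Proof.} Let $s_0<s_1<\dots$ be the switching times of $Y$. Let $s_j+\tau_j$ be the time of the first switch of $X$ that follows the one of $Y$ at $s_j$. The modes disagree on $[t_0,s_0[$ and on each $[s_j,s_j+\tau_j[$. As long as these times are finite,
\[
s_{j+1}=s_j+\max\{T,\tau_j\},\qquad s_{j+1}+\tau_{j+1}\ge s_j+\tau_j+T+\delta.
\]
Hence $\tau_{j+1}\ge\min\{\tau_j,T\}+\delta$. So $\tau_j\ge j\delta$ for $j<K:=\lceil1/T\rceil$.

If $s_K\le t_0+3$, the disagreement lasts at least $\delta K(K-1)/2\ge\delta/(4T^2)$. Otherwise the modes agree for a time at most $KT\le2$, and so disagree for a time at least $1$.\cvd

\begin{Theorem}\label{thm:lower}
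Let $n,m\ge4$, $M\ge3$, $L\ge4$, $0<\nu\le1/2$ and $\lambda>0$. There is $\eps_0>0$ with the following property. For every $\eps\le\eps_0$, every $h$ satisfying \eqref{eq:step} and every $k>0$, there are a game satisfying the Main Assumptions, a mesh of size at most $k$, and a node at which
\[
V=0,\qquad U\ge c\min\Big\{1,\ \frac h{\eps^2}+\frac k{h^{1/2}\eps^{5/4}}\Big\}.
\]
The bound $U\ge c\min\{1,h/\eps^2\}$ is attained already for $n=m=1$.
\end{Theorem}

{\it Proof.} Unused coordinates are given zero dynamics.

{\it First example.} Take $A=B=\{-1,0,1\}$, $f=a$, $g=b$ and $K=\lceil\eps/h\rceil$. Let the thresholds be $0,Kh$ for $X$, and $-h/2,Kh-h/2$ for $Y$. Use the nodes $h\Z$, or any refinement of this lattice. Every foot is a node, so no interpolation occurs. Start from $x=y=0$, $w=z=1$.

In the true game, $X$ rests until $Y$ first reaches $-h/2$, and then copies his control. The widths are equal, so the modes always agree and $V=0$.

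On the mesh, $Y$ starts at a critical node. He needs $T=(K-1)h\in[\eps/2,\eps]$ between switches, while $X$ needs $Kh$. Proposition \ref{prop:race} with $\delta=\min\{h,T^2\}$, and \eqref{eq:random}, give $U\ge c\min\{1,h/\eps^2\}$.

{\it Second example.} Put
\[
r=\frac k{\sqrt h\,\eps^{1/4}},\qquad R=r\sqrt\eps.
\]
Decreasing $k$, we may assume $r\le\eps$, so that $R\le\eps^{3/2}$. We must obtain $U\ge cr/\eps$. By the first example we may also assume
\begin{equation}\label{eq:hsmall}
h\le c_2r\eps,
\end{equation}
where the small constant $c_2\le1$ is chosen last.

{\it The game.} Let $T=h\lceil\sqrt\eps/h\rceil\in[\sqrt\eps,2\sqrt\eps]$ and $s=\eps/T$. The timetable is $\hat W(t)=(-1)^{\lfloor t/T\rfloor}$, and we put $\psi(t)=\int_0^t\hat W$. Write $[t]=\min\{1,\max\{0,t\}\}$.

Both players have thresholds $0,\eps$, controls $\{-1,0,1,*\}$, and the same dynamics:
\[
x_1'=\begin{cases}-ws&\text{if }a=*,\\ a\,(1-[x_4]/2)&\text{if }a\ne*,\end{cases}
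\qquad x_2'=1,\qquad x_3'=w,
\]
\[
x_4'=[2-x_2]\,\Big(\mathbf 1_{\{a\ne*\}}+\big[\,|x_3-\psi(x_2)|\,\big]\Big).
\]
The Main Assumptions hold with $M=3$, $L=4$, $\nu=1/2$. The variable $x_2$ is a clock. We call $x_4$ the {\it wear}: up to time $2$ it records the use of controls other than $*$, and departures from the timetable. Both players start from $(\eps,0,0,0)$ in mode $1$. Player $X$ can copy $Y$, so $V=0$.

{\it The mesh.} Choose $\kappa\in[k/10,k/2]$ with $\operatorname{dist}(sh,\kappa\Z)\le\kappa/4$. If $sh\le k/8$ we can take $\kappa=k/2$, and otherwise $\kappa=sh/\lceil2sh/k\rceil$. Choose also $\kappa_0\le\min\{h^2,k\}/2$ such that $sh$, and hence $\eps$, belongs to $\kappa_0\Z$.

The nodes of $Y$ are $\kappa_0\Z\times h\Z\times h\Z\times\kappa_0\Z$. The nodes of $X$ are the same, except that on the rows $x_2=jh\le1$ the first coordinate ranges over the staggered set
\[
\kappa(\Z+j/2)\cup\{0,\eps\}.
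\]
We interpolate linearly between neighbouring nodes in $x_1$ and in $x_4$. The other two coordinates need no interpolation. This mesh has size at most $k$.

Let $\zeta_j$ be the interpolation error in $x_1$ at step $j$ of the random play. It has conditional mean zero, and $|\zeta_j|\le\kappa$ while $(j+1)h\le1$. If moreover $a_j=*$ and $x_1\in[\eps/4,3\eps/4]$, the foot is at least $\kappa/4$ from both neighbouring nodes. The conditional variance is then at least $3\kappa^2/16$.

Up to time $2$, player $Y$ plays $*$ and switches at the times $T,2T,\dots$. His feet are nodes, he keeps the timetable exactly, and his wear stays zero.

{\it The wear of $X$.} Divide an initial part of $[0,1]$ into $\lfloor1/(3T)\rfloor$ blocks of length $3T$. Let $Q_j=x_3-\psi(x_2)$ at step $j$, so that $Q_{j+1}-Q_j=h(W_j-\hat W(jh))$. We claim that there are $c_3,c_4>0$ such that, in each block and conditionally on the past,
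\begin{equation}\label{eq:claim}
\mathbb P\Big(h\sum_{j\text{ in the block}}\big(\mathbf 1_{\{a_j\ne*\}}+[\,|Q_j|\,]\big)>c_3R\Big)\ge c_4.
\end{equation}

Measure time from the start of the block. Let $\mathcal G$ be the event that the sum in \eqref{eq:claim}, with its factor $h$, is at most $c_3R$, and that all partial sums of the $\zeta_j$ in the block have modulus at most $\eps/50$. We first describe the play on $\mathcal G$, for small $\eps_0$.

In any time interval of constant mode, the advance of $X$ differs from $s$ times the duration by at most $2c_3R+\eps/25\le\eps/20$. Between two consecutive switches the advance lies in $[\eps-2h,\eps]$. So the switches of $X$ in the block are at least $0.9\,T$ apart.

Consider the intervals $I_l=[lT+T/20,(l+1)T-T/20]$, $l=0,1,2$. Suppose that $W\ne\hat W$ at a point of $I_l$. By the separation of the switches, both are constant for a time $T/20$ on one side of that point. There $Q$ moves monotonically at speed $2$. Hence $h\sum[\,|Q_j|\,]\ge cT^2>c_3R$, a contradiction. Therefore $W=\hat W$ on each $I_l$.

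It follows that $Q$ is constant on each $I_l$, with modulus at most $2c_3R/T$. Also, $X$ switches exactly once between $I_{l-1}$ and $I_l$, at a time $lT+\theta_l$, for $l=1,2$. The constant values of $Q$ on these two intervals differ by $2|\theta_l|$. So $|\theta_l|\le2c_3R/T$.

Now, without restricting to $\mathcal G$, let $t_1$ and $t_2$ be the first two switching times of $X$ after $T/2$, both capped at $3T$. These are stopping times. Put
\[
\Sigma=\sum_{t_1\le jh<t_2}\zeta_j.
\]
This martingale sum has at most $3T/h$ terms, each bounded by $\kappa$, and $\kappa^2T/h$ is comparable to $R^2$. By Burkholder's inequality, $\mathbb E\Sigma^4\le CR^4$.

On $\mathcal G$ we have $t_l=lT+\theta_l$. Since $sT=\eps$ and $s\le T$, the advance between these two switches gives
\[
|\Sigma|\le2h+s(|\theta_1|+|\theta_2|)+2c_3R\le7c_3R,
\]
where we used \eqref{eq:hsmall} with $c_2\le c_3/2$. Also on $\mathcal G$, we have $x_1\in[\eps/4,3\eps/4]$ throughout $[t_1+T/3,t_1+2T/3]$, and at least $T/(4h)$ of those steps use $*$. So on $\mathcal G$ the conditional variances of the terms of $\Sigma$ add up to at least $cR^2$. By the Cauchy-Schwarz inequality,
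\[
cR^2\,\mathbb P(\mathcal G)\le\mathbb E\Sigma^2\le49c_3^2R^2+CR^2\sqrt{1-\mathbb P(\mathcal G)}.
\]
Here $c$ and $C$ do not depend on $c_3\le1$. For small $c_3$ this forces $\mathbb P(\mathcal G)\le1-2c_4$, for some $c_4>0$. By Doob's inequality, the condition on the partial sums fails with probability at most $CR^2/\eps^2\le C\eps\le c_4$. This proves \eqref{eq:claim}.

The expected fraction of blocks in which the event in \eqref{eq:claim} occurs is at least $c_4$. So this fraction is at least $c_4/2$ with probability at least $c_4/2$. There are at least $c/\sqrt\eps$ blocks. The wear never decreases, and interpolation changes it by at most $h$ up to time $1$. Hence, for small $c_2$, there is $c_5\in\,]0,1]$, independent of $c_2$, such that
\begin{equation}\label{eq:wear}
\mathbb P\big(x_4\ge c_5r\text{ at all times after }1\big)\ge c_4/2.
\end{equation}

{\it The race.} After time $2$ the wear no longer changes. Player $Y$ runs to a critical node with the control $-z$, arriving at a time $t_0\le3$. He then uses the race rule, resting with the control $0$. His speed is $1$ and his interpolation errors are at most $h^2/2$ per step. So the rule can be used with a multiple $T'$ of $h$ in $[\eps+h,\eps+2h]$.

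On the event in \eqref{eq:wear}, the switches of $X$ after $t_0$ are separated by at least
\[
\frac{\eps-2h}{1-c_5r/2+h}\ge\eps+\frac{c_5r\eps}2-4h\ge T'+\frac{c_5r\eps}4,
\]
provided $c_2\le c_5/24$. Proposition \ref{prop:race} with $\delta=c_5r\eps/4$, and \eqref{eq:random}, give $U\ge cr/\eps$.\cvd

Theorems \ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}.

\begin{Remark}
The scale $\eps^2$ belongs to the game itself. In the first example, move the thresholds of $Y$ by $h/2$ each, to $0$ and $(K-1)h$. The race argument then applies with every time step $h/j$. Letting $j\to\infty$ in Theorem \ref{thm:upper}, we find that the true value has risen from $0$ to at least $c\min\{1,h/\eps^2\}$. So any method that knows the thresholds only to within $h$ has a worst error of at least this order.
\end{Remark}

\section{Conclusions}\label{sec:end}

Under uniform controllability, the scheme of \cite{BMZ} with product weights has a unique solution, converges to the value as $h$ and $k^2/h$ tend to zero, and provides nearly optimal strategies. In the setting of Theorem \ref{thm:lower}, and for every discount, its worst error tends to zero if and only if
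\[
h=o(\eps^2)\qquad\text{and}\qquad k^2/h=o(\eps^{5/2}).
\]
For $k$ proportional to $h$ this means $h=o(\eps^{5/2})$. For $\lambda>7LM/\nu$ the worst error is determined up to constants.

Two questions are not settled here. For smaller discounts, our upper and lower bounds are different functions of $\Theta$. Also, the second example uses four coordinates per player and a mesh that is staggered in one region and much finer elsewhere. We do not know whether $h=o(\eps^2)$ suffices, with $k$ proportional to $h$, for scalar players or on uniform Cartesian meshes aligned with the thresholds.

\end{document}
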